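\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\Rall}{\Rew_{\mathrm{all}}}
\newcommand{\Rpot}{\Rew_{\mathrm{pot}}}
\newcommand{\Rcom}{\Rew_{\mathrm{com}}}
\newcommand{\Ker}{\mathcal{Q}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\re}{Re}

\title{\Large\bfseries Projected policy gradient selects deterministic equilibria \\ in almost every Markov potential game}
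\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Independent projected policy gradient is known to approach the Nash equilibria of a Markov potential game, but it has remained open whether it selects a deterministic one.
The usual center-stable manifold argument fails here because the projection collapses open sets onto faces of the policy space.
We prove an avoidance theorem for projected iterations on polyhedra in which a shift of the vector field takes the place of a random initialization.
We deduce that, from any prescribed initial policy and with the usual constant or vanishing stepsizes, the algorithm with exact gradients reaches a strict, hence deterministic, equilibrium after finitely many steps in almost every Markov potential game.
In almost every general-sum Markov game, strict equilibria are the only possible limits for a constant stepsize.
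Random initialization alone is not enough: we exhibit an open set of congestion games with only regular equilibria in which a mixed equilibrium attracts all but an exponentially small fraction of the initial points.
\end{abstract}


\section{Introduction}

One of the basic algorithms in multi-agent reinforcement learning lets every player take a gradient step on their own value function and project the result back onto their set of policies.
In a Markov potential game, which includes every fully cooperative problem, these independent updates add up to projected gradient ascent on a single function, and they approach the set of Nash equilibria; \cite{Leo22,ZRL21}.
This set contains a deterministic equilibrium, but it may also contain mixed equilibria at saddle points of the potential, where the players fail to coordinate.
The convergence theory does not say which kind the algorithm finds.

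For some other dynamics in normal-form games, the corresponding question is well understood.
Multiplicative weights avoid strict saddle points from almost every initial point and select pure equilibria in almost every congestion game; \cite{KPT09,PPW19a}.
Continuous-time best-response dynamics converge to a pure equilibrium from almost every initial point in every regular potential game; \cite{SMK18}.
Leonardos, Overman, Panageas, and Piliouras \cite{Leo22} proposed the problem of carrying such selection results over to Markov potential games.
For projected policy gradient, the results available so far are local.
Strict equilibria attract nearby policies in finite time, and fully mixed equilibria are saddle points of the potential; \cite{ZRL21,Gia22}.
In normal-form games, the local instability of mixed equilibria goes back to \cite{Cra85} and has been established for a broad class of dynamics in \cite{Flo20}.

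Local instability is usually turned into a global statement in two steps; \cite{Lee19,MRS20}.
An orbit converging to an unstable point must enter a center-stable set of measure zero, and preimages of null sets under the iteration map are null.
Cheridito, Jentzen, and Rossmannek \cite{CJR} showed that a Jacobian which is invertible almost everywhere suffices for this argument; see also \cite{MB25}.
A projected iteration violates even this condition, since it maps open sets into faces of lower dimension.
Avoidance theorems for such methods therefore alter the algorithm, by averaging each update with the previous iterate \cite{DD22} or by injecting noise \cite{DDJ21}.
The obstruction is real.
An orbit may forget its initial point on one face, leave that face, and then follow the stable manifold of a saddle point.
In Section \ref{sec_congestion}, we construct regular potential games in which this happens with overwhelming probability.

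Our approach builds on a method that \cite{CJR} developed for ReLU networks.
There, a piecewise defined iteration is replaced by the smooth continuation of one of its pieces, and a rational Jacobian determinant is shown to be nonzero almost everywhere by evaluating it at stepsize zero.
We apply this to a different derivative.
Shift the vector field by $\theta$ and multiply the stepsizes by $c$.
Once the faces visited in the first $n$ steps are prescribed, the $n^{th}$ iterate $X_n$ is a rational function of $(\theta,c)$.
We continue this function to $c=0$, although the true orbit visits other faces there.
At $c=0$, the continued iterate does not depend on $\theta$, so the derivative of $X_n+\theta$ with respect to $\theta$ is the identity, however much the projections have collapsed.
Moreover, on its final face, the sequence $X_k+\theta$ follows a smooth dynamical system that does not involve $\theta$.
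Hence, only a null set of parameters can place $X_n+\theta$ on a center-stable set of that system.

To state the result, let $W$ be a smooth vector field near a polyhedron $K$, let $z \in K$, and let $F$ be the face containing $z$ in its relative interior.
We call $z$ {\itshape strictly complementary} if $F$ is exactly the set of maximizers of $\ip{W(z)}{\cdot}$ on $K$.
The {\itshape reduced Jacobian} at $z$ is the compression of $W'(z)$ to the linear space parallel to $F$.

\begin{theorem}
\label{intro_avoidance}
Let $K \subseteq \R^d$ be a polyhedron with Euclidean projection $\Pi_K$,
let $x_0 \in K$,
let $(\gamma_k)_{k \in \N_0} \subseteq (0,\infty)$ satisfy $\sum_k \gamma_k = \infty$ and $\gamma_k \to \gamma \in [0,\infty)$,
let $\Theta \subseteq \R^d$ be open and nonempty,
let $V$ be a rational vector field on $\R^d$ whose denominator has no zeros in $K+\Theta$,
and, for $(\theta,c) \in \Theta \times (0,\infty)$, let
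\begin{equation}
\label{shifted_iteration}
X_0 = x_0, \qquad X_{k+1} = \Pi_K\big(X_k + c\gamma_k V(X_k+\theta)\big).
\end{equation}
Then, for Lebesgue almost all $(\theta,c)$, the sequence $(X_k)$ does not converge to a strictly complementary point of $cV(\cdot+\theta)$ whose reduced Jacobian has an eigenvalue $\lambda \in \mathbb{C}$ with $2\re\lambda + \gamma|\lambda|^2 > 0$.
\end{theorem}

For $\gamma>0$, the eigenvalue condition says that $|1+\gamma\lambda|>1$.
The theorem becomes a statement about the unperturbed algorithm whenever a class of problems is preserved by shifts and scalings.
Markov games are such a class.
If every player trembles with a small probability, then the policy space is shrunk and shifted, and the outcome is again a Markov game.

In our main result, we fix finite sets of players, states, and actions, a discount factor in $[0,1)$, and an initial state distribution with full support.
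A game is then a pair $(q,r)$ of a transition kernel and a reward profile.
We write $\Rall$ for the space of all reward profiles, $\Rcom$ for the subspace in which all players have the same reward, and $\Rpot(q)$ for the subspace of those $r$ for which $(q,r)$ is a Markov potential game.
Each of these spaces carries its own Lebesgue measure.
The polytope of joint policies is $K$, the vector field of the players' policy gradients is $G_{q,r}$, and $\Lambda(q,r)$ is its Lipschitz constant on $K$.
Section \ref{sec_games} contains the precise definitions.

\begin{theorem}
\label{intro_games}
Let $x_0 \in K$,
let $(\gamma_k)_{k \in \N_0} \subseteq (0,\infty)$ satisfy $\sum_k \gamma_k = \infty$ and $\gamma_k \to \gamma \in [0,\infty)$,
and, for every game $(q,r)$, let $X_0 = x_0$ and $X_{k+1} = \Pi_K(X_k + \gamma_k G_{q,r}(X_k))$.
Then, for almost every kernel $q$, and for every kernel $q$ that does not depend on the actions, the following hold.
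\begin{enumerate}[(i)]\itemsep = 0em
\item For almost all $r \in \Rpot(q)$ and for almost all $r \in \Rcom$, if $\gamma\Lambda(q,r)<2$, then there is a deterministic strict Nash equilibrium $z$ such that $X_k=z$ for all large $k$.
\item If $\gamma>0$, then, for almost all $r \in \Rall$, either $(X_k)$ does not converge or there is a deterministic strict Nash equilibrium $z$ such that $X_k=z$ for all large $k$.
\end{enumerate}
\end{theorem}

The initial policy is arbitrary and may, for instance, be the uniform one.
The condition in (i) is the usual stepsize bound for gradient ascent and is void for vanishing stepsizes.
Normal-form games are the case of a single state, and to our knowledge both parts are new already there.
For a prescribed kernel that depends on the actions, we obtain the same conclusions under an arbitrarily small amount of exploration (Theorem \ref{exploration}).
We do not know whether exploration can be dispensed with for every such kernel, and we give no bound on the number of steps.


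\subsection{Structure}

Section \ref{sec_avoidance} proves Theorem \ref{intro_avoidance} and adapts it to linear families of vector fields.
Section \ref{sec_applications} collects some direct applications.
Markov games and the proof of Theorem \ref{intro_games} are the subject of Section \ref{sec_games}, and the congestion games are constructed in Section \ref{sec_congestion}.
The local result from dynamical systems that we need is proved in Section \ref{sec_center_stable}.


\subsection{Notation}

Throughout, we fix a polyhedron $K \subseteq \R^d$, a point $x_0 \in K$, and stepsizes $(\gamma_k)$ with limit $\gamma$ as in Theorem \ref{intro_avoidance}.
The Euclidean norm is $\norm{\cdot}$, and $\Pi_C$ is the Euclidean projection onto a closed convex set $C$.
Faces are nonempty, and $K$ is a face of itself.
A face $F$ has relative interior $\ri F$ and affine hull $\aff F$.
We write $L_F$ for the linear space parallel to $\aff F$ and $P_F$ for the orthogonal projection onto $L_F$.
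A map is called rational on a set if it is given there by a single quotient of a polynomial map and a real polynomial without zeros in that set.
The {\itshape orbit} of a vector field $V$ on $K$ is the sequence given by $X_0=x_0$ and $X_{k+1} = \Pi_K(X_k+\gamma_kV(X_k))$.


\section{An avoidance theorem for projected iterations}
\label{sec_avoidance}

We begin by naming the types of points that an orbit can converge to.

\begin{definition}
\label{types}
Let $V$ be a smooth vector field near $K$, let $F$ be a face, let $z \in \ri F$, and let $H_z = P_FV'(z)|_{L_F}$ be the reduced Jacobian.
We say that $z$ is
\begin{itemize}\itemsep = 0em
\item {\itshape stationary} if $\ip{V(z)}{x-z} \leq 0$ for all $x \in K$,
\item {\itshape strictly complementary} if it is stationary and $\ip{V(z)}{x-z}<0$ for all $x \in K \setminus F$,
\item {\itshape regular} if it is strictly complementary and $H_z \colon L_F \to L_F$ is invertible,
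\item {\itshape unstable} if it is strictly complementary and $H_z$ has an eigenvalue $\lambda$ with $2\re\lambda+\gamma|\lambda|^2>0$.
\end{itemize}
\end{definition}

A stationary point $z \in \ri F$ satisfies $P_FV(z)=0$, so this agrees with the terminology in the introduction.
A strictly complementary vertex is regular and not unstable.

Our local tool is a center-stable set theorem that requires no invertibility.
Statements of this kind are known; \cite{HPS77,PPW19b,CJR,MB26}.
Since we need nonsymmetric Jacobians and varying stepsizes at the same time, we include a short proof in Section \ref{sec_center_stable}.

\begin{theorem}[Center-stable set]
\label{center_stable}
Let $U \subseteq \R^m$ be open, let $W \in C^1(U,\R^m)$, and let $\mathcal{S}$ be the set of zeros of $W$ at which $W'$ has an eigenvalue $\lambda$ with $2\re\lambda+\gamma|\lambda|^2>0$.
Then, there is a null set $Z \subseteq \R^m$ with the following property.
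If $(w_k) \subseteq U$ converges to a point of $\mathcal{S}$ and satisfies $w_{k+1} = w_k+\gamma_kW(w_k)$ for all large $k$, then $w_k \in Z$ for all large $k$.
\end{theorem}

To use this theorem, we need to know that a convergent orbit is eventually governed by a smooth map.
This is the classical identification of the active face; see \cite{BM88,CM87}.

\begin{lemma}
\label{identification}
Let $V$ be smooth near $K$, and suppose its orbit converges to $z \in \ri F$.
Then, $z$ is stationary.
If $z$ is strictly complementary, then, for all large $k$,
\begin{equation*}
X_k \in \ri F \qquad \text{and} \qquad X_{k+1} = X_k + \gamma_k P_F V(X_k).
\end{equation*}
\end{lemma}

\begin{proof}
Let $T$ be the tangent cone of $K$ at $z$.
The convex sets $K$ and $z+T$ coincide near $z$, so $X_{k+1} = \Pi_{z+T}(X_k+\gamma_kV(X_k))$ for all large $k$.
For $u \in T$, we have $X_{k+1}+u \in z+T$, and the variational inequality of the projection gives
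\begin{equation*}
\ip{X_{k+1}-X_k}{u} \geq \gamma_k \ip{V(X_k)}{u}.
\end{equation*}
The left-hand sides have bounded partial sums and $\sum_k\gamma_k=\infty$.
Thus, $\ip{V(z)}{u} \leq 0$, and $z$ is stationary.

The cone $T$ is the orthogonal sum of $L_F$ and $C = T \cap L_F^{\perp}$.
Write $X_k-z = \ell_k+e_k$ accordingly.
For large $k$, we have $\ell_{k+1} = \ell_k+\gamma_kP_FV(X_k)$ and $e_{k+1} = \Pi_C(e_k+\gamma_kV(X_k))$.
If $z$ is strictly complementary, then $\ip{V(z)}{e}<0$ for all $e \in C \setminus \{0\}$.
By compactness, there is $\delta>0$ such that $\ip{V(X_k)}{e} \leq -\delta\norm{e}$ for all $e \in C$ and all large $k$.
Since $C$ is a closed convex cone,
\begin{equation*}
\norm{e_{k+1}}^2 = \ip{e_k+\gamma_kV(X_k)}{e_{k+1}} \leq \big(\norm{e_k}-\delta\gamma_k\big)\norm{e_{k+1}}.
\end{equation*}
Hence, $\norm{e_{k+1}} \leq \max\{0,\norm{e_k}-\delta\gamma_k\}$, which forces $e_k=0$ for all large $k$.
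Both assertions follow because $X_k \to z \in \ri F$.
\end{proof}

Next, we treat the steps before the final face is reached.
Let $V$ be as in Theorem \ref{intro_avoidance}, with denominator $h$.
For a finite sequence of faces $\sigma = (F_1,\dots,F_n)$ and $(\theta,c) \in \R^d \times \R$, consider the modified iteration
\begin{equation}
\label{modified_iteration}
Y_0^{\sigma} = x_0, \qquad Y_{k+1}^{\sigma} = \Pi_{\aff F_{k+1}}\big(Y_k^{\sigma} + c\gamma_kV(Y_k^{\sigma}+\theta)\big), \qquad 0 \leq k < n.
\end{equation}
Its iterates need not lie in $K$.
Let $\Omega_{\sigma} \subseteq \R^{d+1}$ be the set of all $(\theta,c)$ for which it is well-defined, that is, $h(Y_k^{\sigma}+\theta) \neq 0$ for all $k<n$.
Define
\begin{equation*}
\Psi_{\sigma} \colon \Omega_{\sigma} \to \R^{d+1}, \qquad \Psi_{\sigma}(\theta,c) = \big(Y_n^{\sigma}(\theta,c)+\theta,\,c\big).
\end{equation*}
The following lemma is the main step of the argument.

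\begin{lemma}
\label{entry_map}
For every $\sigma$ and every null set $Z \subseteq \R^{d+1}$, the set $\Psi_{\sigma}^{-1}(Z)$ is null.
\end{lemma}

\begin{proof}
The projections in \eqref{modified_iteration} are affine maps.
By induction on $n$, the set $\Omega_{\sigma}$ is open and $Y_n^{\sigma}$ is rational on it.
Therefore, $\det\Psi_{\sigma}' = D_1/D_2$ on $\Omega_{\sigma}$ for two polynomials $D_1,D_2$ on $\R^{d+1}$, where $D_2$ has no zeros in $\Omega_{\sigma}$.

Set $y_0=x_0$ and $y_{k+1} = \Pi_{\aff F_{k+1}}(y_k)$.
As $h$ is not the zero polynomial, the set of all $\theta \in \R^d$ with $\prod_{k<n}h(y_k+\theta) \neq 0$ is open and nonempty.
For all such $\theta$, we have $(\theta,0) \in \Omega_{\sigma}$ and $\Psi_{\sigma}(\theta,0) = (y_n+\theta,0)$.
Consequently,
\begin{equation*}
\Psi_{\sigma}'(\theta,0) = \begin{pmatrix} I & * \\ 0 & 1 \end{pmatrix}.
\end{equation*}
Thus, $D_1$ is not the zero polynomial, and its zero set is null.
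The rest of $\Omega_{\sigma}$ is a countable union of open sets on each of which $\Psi_{\sigma}$ is a diffeomorphism onto its image.
Each of these sets meets $\Psi_{\sigma}^{-1}(Z)$ in a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{intro_avoidance}]
For every face $F$, let $Z_F \subseteq \R^{d+1}$ be the null set that Theorem \ref{center_stable} provides for the vector field
\begin{equation*}
W_F(y,c) = \big(cP_FV(y),\,0\big) \qquad \text{on } \{h \neq 0\} \times \R.
\end{equation*}
Suppose that, for some $(\theta,c)$, the sequence \eqref{shifted_iteration} converges to an unstable point $z \in \ri F$ of $cV(\cdot+\theta)$.
By Lemma \ref{identification}, the points $w_k = (X_k+\theta,c)$ satisfy $w_{k+1} = w_k+\gamma_kW_F(w_k)$ for all large $k$.
Their limit $(z+\theta,c)$ is a zero of $W_F$.
The Jacobian of $W_F$ at this zero leaves $L_F \times \{0\}$ invariant and acts on it as the reduced Jacobian of $cV(\cdot+\theta)$ at $z$.
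Hence, Theorem \ref{center_stable} applies, and there is $n \in \N$ with $X_n \in \ri F$ and $w_n \in Z_F$.

Let $\sigma = (F_1,\dots,F_n)$ be determined by $X_k \in \ri F_k$, so that $F_n=F$.
Whenever $\Pi_K(y) \in \ri F_k$, the vector $y-\Pi_K(y)$ is orthogonal to $L_{F_k}$, and so $\Pi_K(y) = \Pi_{\aff F_k}(y)$.
It follows that $(\theta,c) \in \Omega_{\sigma}$ and $Y_k^{\sigma}(\theta,c) = X_k$ for all $k \leq n$.
In particular, $\Psi_{\sigma}(\theta,c) = w_n \in Z_{F_n}$.
We have shown that the exceptional parameters lie in
\begin{equation*}
\bigcup_{n \in \N} \ \bigcup_{\sigma = (F_1,\dots,F_n)} \Psi_{\sigma}^{-1}(Z_{F_n}),
\end{equation*}
which is a countable union of null sets by Lemma \ref{entry_map}.
\end{proof}

In applications, the vector field depends linearly on the data, and this supplies both the scaling $c$ and strict complementarity.
The latter follows from a transversality argument that is familiar from the theory of regular equilibria; \cite{Har73,DE10}.

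\begin{lemma}
\label{generic_regularity}
Let $\Rew$ be a finite-dimensional vector space, and let $V_r$, $r \in \Rew$, be smooth vector fields near $K$ that depend linearly on $r$.
Assume that $r \mapsto V_r(x)$ maps $\Rew$ onto $\R^d$ for every $x \in K$.
Then, for almost all $r$, all stationary points of $V_r$ are regular.
\end{lemma}

\begin{proof}
For faces $F \subseteq E$, the map $\ri F \times \Rew \to L_E$, $(x,r) \mapsto P_EV_r(x)$ is a submersion.
By the parametric transversality theorem \cite[Chapter 2]{GP74}, for almost all $r$ and all pairs $F \subseteq E$, zero is a regular value of $P_EV_r \colon \ri F \to L_E$.
Fix such an $r$ and a stationary point $z \in \ri F$.
The set $E = \{x \in K \colon \ip{V_r(z)}{x-z}=0\}$ is a face containing $F$, and $P_EV_r(z)=0$.
Thus, $P_EV_r'(z)$ maps $L_F$ onto $L_E$.
This implies that $E=F$ and that $H_z$ is invertible.
\end{proof}

Let us call a vector field {\itshape benign} if all of its stationary points are regular and its orbit does not converge to an unstable point.
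If a vector field is jointly rational in $x \in K$ and finitely many parameters, then each of these two conditions defines a Borel set of parameters.
Indeed, the first one is semialgebraic.
For the second one, the iterates are continuous in the parameters, so their limit is a Borel function on a Borel set, and instability is a semialgebraic condition on the point and the parameters.
This justifies the uses of Tonelli's theorem below.

\begin{proposition}
\label{linear_families}
Let $\Rew$ be a finite-dimensional vector space, let $\Theta \subseteq \R^d$ be open and nonempty, and let $V_r$, $r \in \Rew$, be vector fields that are rational on $K+\Theta$ and depend linearly on $r$.
Assume that $r \mapsto V_r(y)$ maps $\Rew$ onto $\R^d$ for every $y \in K+\Theta$.
Then, $V_r(\cdot+\theta)$ is benign for almost all $(\theta,r) \in \Theta \times \Rew$.
\end{proposition}

\begin{proof}
The stationary points are regular for every $\theta$ and almost all $r$ by Lemma \ref{generic_regularity}.
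Let $B$ be the set of all $(\theta,r)$ for which the orbit of $V_r(\cdot+\theta)$ converges to an unstable point.
Since $V_{cr} = cV_r$, Theorem \ref{intro_avoidance} shows for every $r$ that $\{(\theta,c) \colon c>0,\ (\theta,cr) \in B\}$ is null.
By Tonelli's theorem, there is $c>0$ for which $\{(\theta,r) \colon (\theta,cr) \in B\}$ is null.
The set $B$ is the image of this set under a linear bijection.
\end{proof}

For benign gradient fields, the standard ascent estimate gives convergence to a local maximizer.

\begin{lemma}
\label{gradient_fields}
Let $K$ be bounded, and let $V = \nabla\Phi$ be rational near $K$ and benign.
Assume that $\gamma\Lambda<2$, where $\Lambda$ is the Lipschitz constant of $V$ on $K$.
Then, the orbit converges to a regular point $z$ at which $H_z$ is negative definite.
In particular, $z$ is a strict local maximizer of $\Phi$ on $K$.
\end{lemma}

\begin{proof}
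The stationary points in the relative interior of a face form a semialgebraic set, which is discrete by regularity.
Hence, there are only finitely many stationary points.
Let $\bar\gamma = \sup_k\gamma_k$ and $R(x) = \norm{\Pi_K(x+\bar\gamma V(x))-x}/\bar\gamma$.
The function $R$ is continuous on $K$ and vanishes exactly at the stationary points.
For $x \in K$, the quotient $\norm{\Pi_K(x+tu)-x}/t$ is nonincreasing in $t>0$; \cite[Lemma 2.2]{CM87}.
Thus, $\Delta_k = X_{k+1}-X_k$ satisfies $\norm{\Delta_k} \geq \gamma_kR(X_k)$.
Moreover, $\ip{V(X_k)}{\Delta_k} \geq \norm{\Delta_k}^2/\gamma_k$, so
\begin{equation*}
\Phi(X_{k+1})-\Phi(X_k) \geq \Big(1-\frac{\gamma_k\Lambda}{2}\Big)\frac{\norm{\Delta_k}^2}{\gamma_k}.
\end{equation*}
It follows that $\sum_k\norm{\Delta_k}^2/\gamma_k<\infty$.
Hence, $\Delta_k \to 0$ and $\sum_kR(X_k)\norm{\Delta_k}<\infty$.

Suppose an accumulation point $y$ of the orbit is not stationary.
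Then, $R$ is bounded away from zero on a ball around $y$, so the steps starting in this ball have finite total length.
The orbit therefore eventually stays in the ball and converges to $y$, contradicting Lemma \ref{identification}.
So, there are finitely many accumulation points, and $\Delta_k \to 0$ implies convergence to one of them, say $z$.
The operator $H_z$ is symmetric and invertible, and it has no positive eigenvalue because $z$ is not unstable.
Together with strict complementarity, this is the second-order sufficient condition for a strict local maximum.
\end{proof}


\section{Applications}
\label{sec_applications}

For polynomial objectives, the shift can be absorbed into the coefficients.

\begin{corollary}
\label{polynomials}
Let $K$ be bounded, and let $\Pol$ be a finite-dimensional space of polynomials on $\R^d$ that contains the linear functions and is invariant under translations.
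Then, for almost every $\Phi \in \Pol$ whose gradient has a Lipschitz constant $\Lambda$ on $K$ with $\gamma\Lambda<2$, projected gradient ascent from $x_0$ converges to a regular strict local maximizer with negative definite reduced Hessian.
\end{corollary}

\begin{proof}
By Proposition \ref{linear_families} with $\Rew = \Pol$ and $V_{\Phi} = \nabla\Phi$, there is $\theta$ such that $\nabla\Phi(\cdot+\theta)$ is benign for almost all $\Phi$.
The map $\Phi \mapsto \Phi(\cdot+\theta)$ is a linear bijection of $\Pol$, so $\nabla\Phi$ is benign for almost all $\Phi$.
Now, apply Lemma \ref{gradient_fields}.
\end{proof}

\subsection{Polynomial optimization over polytopes}

One may take for $\Pol$ all polynomials up to a given positive degree, which covers nonconvex quadratic programming.
The results of \cite{DD22} allow more general constraints and need only a generic linear term, but they concern a damped iteration with a random initial point.
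Corollary \ref{polynomials} applies to the plain method started anywhere, even at a vertex.

\subsection{Network coordination games}

Let $K$ be a product of simplices indexed by the vertices of a graph.
Let $\Pol$ consist of all sums of an affine function and bilinear terms $x_i^TM_{ij}x_j$, one for each edge.
These functions are the potentials of polymatrix coordination games with individual preferences.
They are affine in each block $x_i$, so a negative definite reduced Hessian is possible only at a vertex of $K$.
By Lemma \ref{identification}, under the stepsize bound of the corollary, gradient play stops at a strict pure equilibrium for almost all payoffs on every fixed graph.

\subsection{Submodular maximization}

Let $K$ be the independent set polytope of a matroid, and let $\Pol$ be the space of multilinear extensions of set functions.
The submodular functions form a cone with nonempty interior in $\Pol$.
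Their extensions are convex along the directions $e_i$ and $e_i-e_j$, where $e_1,\dots,e_d$ is the standard basis; \cite{CCPV11}.
Every edge of $K$ has one of these directions; \cite{Top84}.
Hence, the limit in Corollary \ref{polynomials} is again a vertex.
For almost every submodular function and under the same stepsize bound, the projected gradient method studied in \cite{HSK17}, run with exact gradients, reaches an integral point without rounding.


\section{Policy gradient for Markov games}
\label{sec_games}

Fix players $1,\dots,N$, a finite state space $S$, finite action sets $A_i$ with product $A$, a discount factor $\beta \in [0,1)$, and a probability vector $\rho \in (0,1]^S$.
Let $\Ker$ be the polytope of transition kernels $q(s'|s,a)$, equipped with the Lebesgue measure of its affine hull, and let $\Rall = (\R^{S \times A})^N$.
In this section, $K$ is the set of joint policies $x = (x_i(a_i|s))$, that is, the product of one simplex for each player and state.

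For a game $(q,r) \in \Ker \times \Rall$, set
\begin{equation*}
q_x(s,s') = \sum_{a \in A} q(s'|s,a)\prod_{j}x_j(a_j|s), \qquad r_{i,x}(s) = \sum_{a \in A} r_i(s,a)\prod_{j}x_j(a_j|s).
\end{equation*}
The value function of player $i$ is $v_i^x = (I-\beta q_x)^{-1}r_{i,x}$, and the objective of that player is $J_i(x) = \rho^Tv_i^x$.
A policy $z \in K$ is a {\itshape strict Nash equilibrium} if $J_i(x_i,z_{-i})<J_i(z)$ for all $i$ and all policies $x_i \neq z_i$.
Differentiating the formula for $v_i^x$ yields the usual policy gradient
\begin{equation}
\label{policy_gradient}
\frac{\partial J_i(x)}{\partial x_i(a_i|s)} = \mu^x(s)\,Q_i^x(s,a_i),
\end{equation}
where $\mu^x = \rho^T(I-\beta q_x)^{-1}$ satisfies $\mu^x(s) \geq \rho(s)>0$ for $x \in K$, and
\begin{equation*}
Q_i^x(s,a_i) = \sum_{a_{-i}} \Big( r_i(s,a) + \beta\sum_{s'}q(s'|s,a)v_i^x(s') \Big) \prod_{j \neq i}x_j(a_j|s).
\end{equation*}
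Let $G_{q,r}(x)$ be the orthogonal projection of $(\nabla_{x_i}J_i(x))_{i}$ onto $L_K$.
The discarded component does not affect $\Pi_K$, so the orbit of $G_{q,r}$ is exactly the independent projected policy gradient algorithm of \cite{Leo22,ZRL21}.
To apply Section \ref{sec_avoidance}, we identify $\aff K$ isometrically with $\R^d$, taking the uniform policy as the origin.
Then, $K$ has nonempty interior, and $G_{q,r}$ is linear in $r$ and rational with denominator $\det(I-\beta q_x)^2$, which has no zeros in $K$.

Following \cite{Leo22}, we call $(q,r)$ a {\itshape Markov potential game} if, for every state $s$, there is a function $\Phi_s$ on $K$ such that $v_i^x(s)-\Phi_s(x)$ does not depend on $x_i$, for every $i$.
These rewards form a linear space $\Rpot(q) \supseteq \Rcom$.
Changing the players' policies one at a time expresses $\Phi_s(x)-\Phi_s(x_0)$ as a sum of differences of value functions.
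Thus, $\Phi = \sum_s\rho(s)\Phi_s$ is rational near $K$, and $G_{q,r} = \nabla\Phi$.

From now on, $\Rew(q)$ stands for a fixed one of the three families $\Rall$, $\Rcom$, and $\Rpot(q)$.
We call a kernel $q$ {\itshape typical} if $G_{q,r}$ is benign for almost all $r \in \Rew(q)$.


\subsection{Shifts within the space of games}

Our first goal is to show that almost every kernel is typical.
Common rewards already provide the surjectivity required by Proposition \ref{linear_families}.

\begin{lemma}
\label{surjectivity}
For all $q \in \Ker$ and $x \in K$, the map $r \mapsto G_{q,r}(x)$ sends $\Rcom$ onto $L_K$.
\end{lemma}

\begin{proof}
Given $u \in L_K$, set
\begin{equation*}
g_i(s,a_i) = \frac{1}{\mu^x(s)}\Big( u_i(a_i|s) - \sum_{b \in A_i}x_i(b|s)u_i(b|s) \Big),
\end{equation*}
and give every player the reward $\sum_jg_j(s,a_j)$.
Each $g_j(s,\cdot)$ has mean zero under $x_j(\cdot|s)$.
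Hence, $v_i^x=0$ and $Q_i^x=g_i$.
By \eqref{policy_gradient}, the gradient differs from $u$ by a constant in each block $(i,s)$, so its projection onto $L_K$ is $u$.
\end{proof}

We produce shifts by trembles in the sense of \cite{Sel75}.
For $\alpha \in (0,1)$ and $\nu \in K$, define a linear operator $\tau = \tau_{\alpha,\nu}$ on $\R^{S \times A}$ by
\begin{equation*}
(\tau f)(s,a) = \sum_{b \in A} f(s,b) \prod_j \Big( (1-\alpha)\mathbf{1}_{\{b_j=a_j\}} + \alpha\nu_j(b_j|s) \Big).
\end{equation*}
For each $s$, this is a tensor product of stochastic matrices with eigenvalues in $\{1,1-\alpha\}$.
So, $\tau$ is invertible, fixes constants, and preserves nonnegativity.
We let it act on rewards player by player and on kernels through the functions $q(s'|\cdot,\cdot)$.
It then maps $\Ker$ into $\Ker$ and is an affine bijection of $\aff\Ker$.

For $x \in K$, write $\tilde{x} = (1-\alpha)x+\alpha\nu$.
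Summing over $a$ shows that $(\tau q)_x = q_{\tilde{x}}$ and $(\tau r)_{i,x} = r_{i,\tilde{x}}$.
Thus, the value functions of $(\tau q,\tau r)$ at $x$ are those of $(q,r)$ at $\tilde{x}$, and
\begin{equation}
\label{tremble}
G_{\tau q,\tau r}(x) = (1-\alpha)\,G_{q,r}\big((1-\alpha)x+\alpha\nu\big).
\end{equation}

\begin{lemma}
\label{invariance}
For all $q \in \Ker$, we have $\tau\Rew(q) = \Rew(\tau q)$.
Moreover, the typical kernels form a Borel set.
\end{lemma}

\begin{proof}
The first claim is clear for $\Rall$ and $\Rcom$.
Let $G^s_{q,r}$ be defined like $G_{q,r}$ with $\rho$ replaced by the point mass at $s$.
By the Poincar\'e lemma on the convex product set $K$, we have $r \in \Rpot(q)$ if and only if the Jacobian of every $G^s_{q,r}$ is symmetric on $K$.
After multiplication by $\det(I-\beta q_x)^3$, this is a family of polynomial identities in $x$.
They hold on $K$ if and only if they hold on $(1-\alpha)K+\alpha\nu$.
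Since \eqref{tremble} is also valid for $G^s$, we obtain $\tau\Rpot(q) = \Rpot(\tau q)$.

Comparing coefficients in these identities shows that $\Rpot(q)$ is the null space of a matrix $M(q)$ with polynomial entries.
The same is trivially true of $\Rall$ and $\Rcom$.
The orthogonal projection $E_q = \lim_{n \to \infty}(I+nM(q)^TM(q))^{-1}$ onto $\Rew(q)$ is therefore Borel in $q$.
A kernel $q$ is typical if and only if $G_{q,E_qr}$ is benign for almost all $r \in \Rall$, which is a Borel condition by Tonelli's theorem.
\end{proof}

\begin{proposition}
\label{typical_kernels}
The following properties hold.
\begin{enumerate}[(i)]\itemsep = 0em
\item For every $q \in \Ker$, every $\alpha \in (0,1)$, and almost every $\nu \in K$, the kernel $\tau_{\alpha,\nu}q$ is typical.
\item Every kernel that does not depend on the actions is typical.
\item Almost every kernel is typical.
\end{enumerate}
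\end{proposition}

\begin{proof}
For (i), let $\Theta$ be the interior of $\frac{\alpha}{1-\alpha}K$, and set $V_r(y) = (1-\alpha)G_{q,r}((1-\alpha)y)$ for $r \in \Rew(q)$.
If $y \in K+\Theta$, then $(1-\alpha)y \in K$.
Hence, $V_r$ is rational on $K+\Theta$, and Lemma \ref{surjectivity} allows us to apply Proposition \ref{linear_families}.
For $\theta = \frac{\alpha}{1-\alpha}\nu$, equation \eqref{tremble} reads $V_r(\cdot+\theta) = G_{\tau q,\tau r}$.
So, for almost every $\nu$, the field $G_{\tau q,\tau r}$ is benign for almost all $r \in \Rew(q)$.
This proves (i) because $\tau \colon \Rew(q) \to \Rew(\tau q)$ is a linear bijection.
If $q$ does not depend on the actions, then $\tau q=q$, and (ii) follows.

For (iii), fix $\alpha \in (0,1)$.
By (i), Lemma \ref{invariance}, and Tonelli's theorem, there is $\nu_{\alpha} \in K$ such that $\tau_{\alpha,\nu_{\alpha}}q$ is typical for almost every $q \in \Ker$.
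Affine bijections preserve null sets, so almost every kernel in $\tau_{\alpha,\nu_{\alpha}}(\Ker)$ is typical.
As $\alpha \to 0$, the operators $\tau_{\alpha,\nu}^{-1}$ converge to the identity uniformly in $\nu$.
Every kernel in $\ri\Ker$ therefore belongs to $\tau_{\alpha,\nu_{\alpha}}(\Ker)$ for all small $\alpha$.
Taking the union over $\alpha = 1/2,1/3,\dots$ proves (iii).
\end{proof}


\subsection{Instability of mixed equilibria}

In a normal-form game, payoffs are affine in a player's own strategy, which makes the Jacobian traceless and underlies the classical instability of mixed equilibria; see \cite{Cra85,Flo20}.
Value functions of Markov games are not affine in a player's own policy.
At a stationary point, however, the trace still vanishes.
The characterization of strict equilibria used below can also be found in \cite{ZRL21}.

\begin{lemma}
\label{traceless}
Let $z \in \ri F$ be a stationary point of $G_{q,r}$.
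Then, $H_z$ has trace zero.
If $z$ is a strictly complementary vertex, then it is a deterministic strict Nash equilibrium.
\end{lemma}

\begin{proof}
Write $F = F_1 \times \dots \times F_N$, where $F_i$ consists of the policies of player $i$ whose support is contained in that of $z_i$ in every state.
By \eqref{policy_gradient}, stationarity means that $z_i(\cdot|s)$ is supported on the maximizers of $Q_i^z(s,\cdot)$.
The mean of $Q_i^z(s,\cdot)$ under $z_i(\cdot|s)$ is $v_i^z(s)$, so this is also its maximal value.
For $x = (x_i,z_{-i}) \in K$, multiplying $r_{i,x}+\beta q_xv_i^z-v_i^z = (I-\beta q_x)(v_i^x-v_i^z)$ by $\mu^x$ gives
\begin{equation}
\label{performance_difference}
J_i(x)-J_i(z) = \sum_s \mu^x(s) \sum_{a_i} x_i(a_i|s)\big(Q_i^z(s,a_i)-v_i^z(s)\big).
\end{equation}
The right-hand side vanishes for $x_i \in F_i$, so $J_i(\cdot,z_{-i})$ is constant on $F_i$.
The diagonal block of $H_z$ belonging to player $i$ is the Hessian of this function on $F_i$.
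Hence, all diagonal blocks vanish.

Vertices of $K$ are deterministic policies.
At a strictly complementary vertex, each $Q_i^z(s,\cdot)$ has a unique maximizer, so \eqref{performance_difference} is negative whenever $x_i \neq z_i$.
\end{proof}


\subsection{Convergence to deterministic equilibria}

We can now determine the limit of the algorithm whenever the policy gradient field is benign.

\begin{proposition}
\label{benign_games}
Let $G_{q,r}$ be benign, and assume one of the following conditions.
\begin{enumerate}[(i)]\itemsep = 0em
\item $r \in \Rpot(q)$ and $\gamma\Lambda(q,r)<2$.
\item $\gamma>0$ and the orbit of $G_{q,r}$ converges.
\end{enumerate}
Then, there is a deterministic strict Nash equilibrium $z$ such that $X_k=z$ for all large $k$.
\end{proposition}

\begin{proof}
In case (i), Lemma \ref{gradient_fields} shows that the orbit converges to a regular point $z \in \ri F$ with negative definite $H_z$.
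By Lemma \ref{traceless}, this is possible only if $L_F=\{0\}$.

In case (ii), the limit $z \in \ri F$ is stationary by Lemma \ref{identification}, hence regular.
Suppose $L_F \neq \{0\}$.
Since $H_z$ is invertible and has trace zero, it has an eigenvalue $\lambda \neq 0$ with $\re\lambda \geq 0$.
Then, $2\re\lambda+\gamma|\lambda|^2>0$, so $z$ is unstable, which contradicts that $G_{q,r}$ is benign.

In both cases, $z$ is a strictly complementary vertex.
Lemma \ref{identification} gives $X_k=z$ for all large $k$, and Lemma \ref{traceless} shows that $z$ is a deterministic strict Nash equilibrium.
\end{proof}

Theorem \ref{intro_games} follows by combining Proposition \ref{benign_games} with parts (ii) and (iii) of Proposition \ref{typical_kernels}, applied to each of the three reward families.

Part (i) of Proposition \ref{typical_kernels} yields a result for every kernel, including deterministic ones.
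Suppose the players use the $\alpha$-greedy policy $(1-\alpha)x+\alpha\nu$ and run projected gradient ascent in the parameter $x$.
With uniform $\nu$, this is the parametrization with exploration in \cite{Leo22}.
By \eqref{tremble}, the resulting sequence of parameters is the orbit of $G_{\tau q,\tau r}$.

\begin{theorem}
\label{exploration}
Let $q \in \Ker$ and $\alpha \in (0,1)$ be arbitrary.
Then, for almost every $\nu \in K$, the following hold with $\tau = \tau_{\alpha,\nu}$.
\begin{enumerate}[(i)]\itemsep = 0em
\item For almost all $r \in \Rpot(q)$ and for almost all $r \in \Rcom$, if $\gamma\Lambda(\tau q,\tau r)<2$, then the orbit of $G_{\tau q,\tau r}$ is eventually equal to a deterministic strict Nash equilibrium of $(\tau q,\tau r)$.
\item If $\gamma>0$, then the same conclusion holds for almost all $r \in \Rall$ for which this orbit converges.
\end{enumerate}
\end{theorem}

\begin{proof}
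Combine Proposition \ref{typical_kernels}.(i), Lemma \ref{invariance}, and Proposition \ref{benign_games}.
\end{proof}

For small $\alpha$, the policy found in this way is an exact equilibrium of the original game.
Indeed, by Lemmas \ref{generic_regularity} and \ref{surjectivity}, all stationary points of $G_{q,r}$ are regular for almost all $r \in \Rew(q)$.
By \eqref{tremble}, a vertex that is not stationary for $G_{q,r}$ is not stationary for $G_{\tau q,\tau r}$ once $\alpha$ is small, uniformly in $\nu$.
As there are finitely many vertices, the limit in Theorem \ref{exploration} is a strict Nash equilibrium of $(q,r)$ whenever $\alpha$ lies below a threshold depending only on $(q,r)$.


\section{Gradient play for congestion games}
\label{sec_congestion}

One might hope that random initialization alone excludes mixed limits as soon as all equilibria are regular, as it does for best-response dynamics; \cite{SMK18}.
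One might also hope for a selection result in almost every congestion game, as for multiplicative weights; \cite{KPT09}.
We show that both statements are false for projected gradient play.

We take a single state and $\beta=0$.
Consider a path with $m$ edges and $m+2$ players.
Each of two {\itshape long} players uses either the whole path or a bypass that the two share.
The $j^{th}$ of $m$ {\itshape short} players uses either the $j^{th}$ edge or a private bypass.
A cost vector assigns a real number to every resource and every possible positive load, and a player's reward is minus the total cost of the resources used.
Every cost vector defines a potential game; \cite{Ros73}.
Let $t_1,t_2$ and $y_1,\dots,y_m$ be the probabilities with which the long and the short players use the path, and let $\bar{y}$ be the mean of $y_1,\dots,y_m$.

\begin{proposition}
\label{counterexample}
Let $m \geq 576$.
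There is a nonempty open set of cost vectors for which all Nash equilibria are regular and the following holds.
If $\sup_k\gamma_k \leq 1$, then the orbit from every initial point with $\bar{y} \geq 1/3$ converges to an unstable mixed equilibrium.
These initial points include the uniform policy and make up a fraction at least $1-e^{-m/18}$ of the volume of $K$.
\end{proposition}

\begin{proof}
Let the advantage of a player be the expected cost of the bypass minus the expected cost of the other action.
One step of the algorithm adds $\eta_k = \gamma_k/2$ times the advantage to each probability and clips the result to $[0,1]$.
For every cost vector, the long players have advantages $g(t_2,y)$ and $g(t_1,y)$ with the same function $g$, which is affine in its first argument.

Suppose first that each edge of the path costs $n/m$ under load $n$, the shared bypass costs $9/8$, and each private bypass costs $1/(2m)$.
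Then, $g(t,y) = 1/8-t-\bar{y}$, and every short player has advantage $-(1/2+t_1+t_2)/m$.
Hence, for all cost vectors in a neighborhood of this one and at all policies,
\begin{equation}
\label{advantage}
\big| g(t,y) - \big(\tfrac18-t-\bar{y}\big) \big| \leq \tfrac{1}{16},
\end{equation}
and the advantages of the short players lie in $[-3/m,-1/(4m)]$.
By \eqref{advantage}, we can write $g(t,0) = -\kappa(t-t_*)$ with $\kappa \in [7/8,9/8]$ and $t_* \in [1/16,3/16]$.
The Nash equilibria are thus given by $y=0$ and $(t_1,t_2) \in \{(1,0),(0,1),(t_*,t_*)\}$.
All three are strictly complementary.
At the last one, the reduced Jacobian has the eigenvalues $\pm\kappa/2$, so it is regular and unstable.

Now, start with $\bar{y} \geq 1/3$, and let $n$ be the first index with $\sum_{k<n}\eta_k \geq 16$.
At all times $k<n$, we have $\bar{y} \geq 1/3-48/m \geq 1/4$, so the advantages of the long players are at most $-1/16$ by \eqref{advantage}.
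Therefore, $t_1=t_2=0$ at time $n$, and by symmetry $t_1=t_2$ at all later times.
The short players reach $y=0$ after finitely many steps and stay there.
From then on, the $k^{th}$ step multiplies $t_1-t_*$ by $1-\kappa\eta_k \in (0,1)$.
Since $\sum_k\eta_k=\infty$, the orbit converges to the mixed equilibrium.
The volume bound is Hoeffding's inequality for $m$ independent uniform variables on $[0,1]$.
\end{proof}

This is consistent with Theorem \ref{intro_games}.
Congestion games on a fixed network are not closed under shifts, because a shift can distinguish the two long players while a change of the costs cannot.


\section{Proof of the center-stable set theorem}
\label{sec_center_stable}

We prove Theorem \ref{center_stable} by the classical method of invariant cones.

\subsection{Auxiliary lemma}

The first step is a quadratic form that grows under all linear maps close to the linearized iteration.

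\begin{lemma}
\label{cone}
Suppose $H \in \R^{m \times m}$ has an eigenvalue $\lambda$ with $\chi(\lambda) = 2\re\lambda+\gamma|\lambda|^2>0$.
Then, there are $\kappa,\varepsilon>0$, an inner product on $\R^m$ with norm $|\cdot|$, and an orthogonal splitting $\R^m = E^u \oplus E^{cs}$ with $E^u \neq \{0\}$ such that the quadratic form $\Gamma(v) = |v^u|^2-|v^{cs}|^2$ satisfies
\begin{equation*}
\Gamma(v+tMv) \geq (1+2\kappa t)\,\Gamma(v)
\end{equation*}
for all $v \in \R^m$, all $t>0$ with $|t-\gamma| \leq \varepsilon$, and all matrices $M$ with $\norm{M-H} \leq \varepsilon$.
\end{lemma}

\begin{proof}
Let $E^u$ and $E^{cs}$ be the real invariant subspaces of $H$ belonging to the eigenvalues with $\chi>0$ and $\chi \leq 0$, respectively.
Let $4\kappa$ be the smallest positive value of $\chi$ on the spectrum, and let $H_0$ be the semisimple part of $H$.
By rescaling a real Jordan basis, we find an inner product $(\cdot,\cdot)$ for which the two subspaces are orthogonal, $H_0$ is normal, and $H-H_0$ has arbitrarily small operator norm.
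The norm of $H_0$ is the spectral radius of $H$, and the eigenvalues of the self-adjoint operator $H_0+H_0^*+\gamma H_0^*H_0$ are the numbers $\chi(\lambda)$.
We can therefore arrange that
\begin{equation*}
2(v,Hv)+\gamma|Hv|^2 \geq 3\kappa|v|^2 \ \text{ on } E^u, \qquad 2(v,Hv)+\gamma|Hv|^2 \leq \kappa|v|^2 \ \text{ on } E^{cs}.
\end{equation*}
Writing $\Gamma(\cdot,\cdot)$ for the symmetric bilinear form of $\Gamma$, we have
\begin{equation*}
\frac{\Gamma(v+tMv)-(1+2\kappa t)\Gamma(v)}{t} = 2\Gamma(v,Mv)+t\,\Gamma(Mv)-2\kappa\,\Gamma(v).
\end{equation*}
At $(t,M) = (\gamma,H)$, the right-hand side is at least $\kappa|v|^2$.
It is a quadratic form in $v$ that depends continuously on $(t,M)$, so it remains nonnegative nearby.
\end{proof}

\subsection{Proof of the theorem}

Let $z \in \mathcal{S}$, and apply Lemma \ref{cone} to $H = W'(z)$.
Choose an open ball $B_z \subseteq U$ around $z$ on which $\norm{W'-H} \leq \varepsilon$, and choose $n_z \in \N_0$ with $|\gamma_k-\gamma| \leq \varepsilon$ for all $k \geq n_z$.
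For $n \geq n_z$, let $Z_{z,n}$ be the set of the initial terms $w_n$ of all sequences $(w_k)_{k \geq n} \subseteq B_z$ with $w_{k+1} = w_k+\gamma_kW(w_k)$.

Let $(w_k)$ and $(\tilde{w}_k)$ be two such sequences, and set $v_k = \tilde{w}_k-w_k$.
Then, $v_{k+1} = v_k+\gamma_kM_kv_k$, where $M_k = \int_0^1W'(w_k+sv_k)\,ds$ satisfies $\norm{M_k-H} \leq \varepsilon$.
Lemma \ref{cone} yields
\begin{equation*}
\Gamma(v_k) \geq \Gamma(v_n)\prod_{j=n}^{k-1}(1+2\kappa\gamma_j).
\end{equation*}
The product diverges while $(v_k)$ is bounded, so $\Gamma(v_n) \leq 0$, that is, $|v_n^u| \leq |v_n^{cs}|$.
Hence, $Z_{z,n}$ is the graph of a Lipschitz map from a subset of $E^{cs}$ to $E^u$.
Since $\dim E^{cs}<m$, it is a null set.

Finally, choose a countable set $\mathcal{S}_0 \subseteq \mathcal{S}$ such that the balls $B_z$, $z \in \mathcal{S}_0$, cover $\mathcal{S}$, and let $Z$ be the union of the sets $Z_{z,n}$ with $z \in \mathcal{S}_0$ and $n \geq n_z$.
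A sequence as in Theorem \ref{center_stable} eventually stays in one of these balls $B_z$, and then $w_n \in Z_{z,n} \subseteq Z$ for all large $n$.
This completes the proof. \qed


\end{document}
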